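\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mb{z}}
\newcommand{\y}{\mb{y}}
\newcommand{\bU}{\mb{U}}
\newcommand{\bV}{\mb{V}}
\newcommand{\bQ}{\mb{Q}}
\newcommand{\bC}{\mb{C}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\hist}{hist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\orth}{O}
\DeclareMathOperator*{\opmin}{minimize}

\newtheoremstyle{defi}{}{}{\slshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{defi}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{The Relaxation Gap of Predictable Feature Analysis:\\ A Proof by Counting Dimensions}
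\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans with a few features of its input needs features whose future follows from their own past. Predictable Feature Analysis (PFA) looks for them through a relaxation, in which the past of the whole input may be used. The relaxation gap theorem of Richthofer and Wiskott asserts that nothing is lost this way if the optimal features have zero prediction error. We give a proof that consists of one chain of inequalities and a dimension count, without lemmas or eigenvalues.

The statement needs one correction. Under its printed hypotheses, \emph{some} solution of the relaxation has zero error, but the claim that \emph{every} solution does is false, as a signal with three components shows. That claim holds if and only if the directions with vanishing residual form a space whose dimension is the number of extracted features. The original proof uses this condition implicitly, and our proof covers every case in which the claim is true. We also show that the printed hypotheses suffice if the relaxation is applied to remove one dimension at a time.
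\end{abstract}

\section{Introduction}
An agent with high-dimensional sensory input has to reduce that input before it can plan. If it is to forecast from the reduced signal, the features it keeps must be predictable without the ones it has discarded. Predictable Feature Analysis (PFA), introduced by Richthofer and Wiskott \cite{RW13} on the pattern of Slow Feature Analysis \cite{WS02}, turns this demand into an optimization problem.

The problem is awkward because each choice of features has its own best predictor. PFA therefore fits one predictor to the whole input and keeps the directions of smallest residual. The main theorem of \cite{RW13}, the relaxation gap theorem (Theorem~2 there), is meant to justify this step for perfectly predictable features. The only proof we know is the original one. It introduces a group of block-diagonal orthogonal matrices, shows by diagonalization that the solutions of the relaxation form one orbit of this group, and shows that the prediction error is constant on orbits.

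In this work we replace the description of the solutions by a dimension count: a mean of squares vanishes only if each term does, so all solutions lie in one linear space. The count also shows exactly when the theorem holds. The original proof infers from the maximality of the number of features that the relaxation has a unique optimal subspace, and this inference is not valid. Read as a statement about every solution of the relaxation, the printed theorem is false, so we cannot prove that reading without a condition. We prove it under a condition that is necessary as well as sufficient. Read as a statement about a suitable solution, it is proved as printed.

Several ideas used here have appeared elsewhere. As noted in \cite{RW13}, the relaxation for linear prediction amounts to the canonical analysis of Box and Tiao \cite{BT77}. Ledolter \cite{L10} points out that this analysis judges a component by the history of all series and not by its own. The follow-up paper \cite{RW17} quotes the relaxation gap theorem and, in its discussion of overfitting, mentions components that are predicted from poorly predictable ones. Our example shows that such components matter even at zero error. Repeated pruning, which we use in section~\ref{sec:stepwise}, is known from the search for Koopman-invariant subspaces: see Haseli and Cort\'es \cite{HC19}, and Shah and Cort\'es \cite{SC26} for the removal of one worst direction per step and its history. We only carry that idea over to the general prediction models of PFA.

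\section{Extracting predictable features} \label{sec:extraction}
We work in the setting of \cite{RW13} and summarize the part that the theorem needs.

\subsection{Recall PFA}
Let $\Omega_t$ be a finite training phase and let $\av{\cdot}$ denote the average over it. The input $\z(t)\in\R^n$ is sphered, i.e.\ $\av{\z}=\mb{0}$ and $\av{\z\z^T}=\mb{I}$. We call a matrix with orthonormal columns a \textbf{frame} and write $\im\bV$ for the span of the columns of $\bV$. An $n\times r$ frame $\bV$, with $1\le r\le n$, extracts the $r$ features $\bV^T\z$.

For a signal $\y$ of any dimension, let $\hist_{\y}(t):=(\y(t-1),\dots,\y(t-p))$ be its history. A model class $\mathcal{G}$ supplies a least squares predictor $\mb{g}^*_{\y}$. Its residual and error are
\begin{equation}
\mb{e}_{\y}(t) := \y(t)-\mb{g}^*_{\y}(\hist_{\y}(t)),\qquad
\err(\y) := \av{\norm{\mb{e}_{\y}}^2}.
\end{equation}
The default is the \textbf{linear model}, whose predictors are $\sum_{i=1}^p\mb{B}_i\,\y(t-i)$ with arbitrary square matrices $\mb{B}_i$. The PFA-problem is
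\begin{equation}\label{pfa}
\opmin_{n\times r\text{ frames }\bV}\qquad \err(\bV^T\z).
\end{equation}

\subsection{Relaxing the PFA-problem}
The relaxed error projects the residual of the whole signal, with no refitting:
\begin{equation}
\rel_{\y}(\bV) := \av{\norm{\bV^T\mb{e}_{\y}}^2} = \tr(\bV^T\bC_{\y}\bV),
\qquad \bC_{\y}:=\av{\mb{e}_{\y}\mb{e}_{\y}^T}.
\end{equation}
The PFA algorithm returns a solution of
\begin{equation}\label{relax}
\opmin_{n\times r\text{ frames }\bV}\qquad \rel_{\z}(\bV).
\end{equation}
Solutions exist because the frames form a compact set. The directions with vanishing residual form the linear space
\begin{equation}
K_{\y} := \{\,\mb{a} : \mb{a}^T\mb{e}_{\y}(t)=0 \text{ for all } t\in\Omega_t\,\} = \ker\bC_{\y}.
\end{equation}
By definition, $\rel_{\y}(\bV)=0$ holds exactly if the columns of $\bV$ lie in $K_{\y}$.

\section{Criteria for suitable prediction models} \label{sec:criteria}
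The following two criteria are taken from \cite{RW13}. They are properties of the model class, so $\y$ stands for $\z$ or any signal extracted from it, and $d$ for the dimension of $\y$.

\begin{definition}[Orthogonal agnosticity]
$\mathcal{G}$ is \textbf{orthogonal agnostic} if
\begin{equation}\label{OA}
\err(\mb{R}^T\y)=\err(\y)\qquad\text{for all }\mb{R}\in\orth(d).
\end{equation}
\end{definition}

\begin{definition}[Information consistency]
$\mathcal{G}$ is \textbf{information consistent} if
\begin{equation}\label{IC}
\rel_{\y}(\bV)\le\err(\bV^T\y)\qquad\text{for all frames $\bV$ with $d$ rows}.
\end{equation}
\end{definition}

In place of \eqref{OA}, the theorem in \cite{RW13} assumes \emph{projective} orthogonal agnosticity. This asks that, for each $k\le d$, the first $k$ components of $\mb{e}_{\mb{R}^T\y}$ and of $\mb{R}^T\mb{e}_{\y}$ have the same mean squared norm. The case $k=d$ is \eqref{OA}, so we admit every model class admitted there.

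The next fact is Theorem~1 of \cite{RW13}. It is not used in the main proof, but it makes our example a valid instance.

\begin{prop}\label{prop:linear}
The linear model is projective orthogonal agnostic and information consistent.
\end{prop}
\begin{proof}
Let $H_{\y}\subseteq\R^{\Omega_t}$ be the span of the entries of $\hist_{\y}$, seen as functions of $t$. By least squares, $\mb{a}^T\mb{e}_{\y}$ is the part of $\mb{a}^T\y$ orthogonal to $H_{\y}$. Hence $H_{\bV^T\y}\subseteq H_{\y}$ gives \eqref{IC}, and $H_{\mb{R}^T\y}=H_{\y}$ gives $\mb{e}_{\mb{R}^T\y}=\mb{R}^T\mb{e}_{\y}$.
\end{proof}

\section{Relaxation Gap Theorem} \label{sec:gap}
\begin{thm}\label{thm:gap}
Let $\mathcal{G}$ be orthogonal agnostic and information consistent. Assume that
\begin{align}
\err(\bU^T\z)&=0 \quad\text{for some $n\times r$ frame $\bU$,}\label{H1}\\
\err(\bQ^T\z)&>0 \quad\text{for every frame $\bQ$ with more than $r$ columns.}\label{H2}
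\end{align}
Then the following holds.
\begin{enumerate}
\item[(a)] Problems \eqref{pfa} and \eqref{relax} both have optimal value $0$, and some solution $\bV$ of \eqref{relax} has $\err(\bV^T\z)=0$.
\item[(b)] If $\dim K_{\z}=r$, then every solution $\bV$ of \eqref{relax} has $\err(\bV^T\z)=0$.
\end{enumerate}
\end{thm}

Lines \eqref{H1} and \eqref{H2} are the hypotheses of \cite{RW13}, and $\err(\bV^T\z)=0$ is the conclusion drawn there, with $\bU=\mb{A}_r^*$ and $\bV=\mb{A}_r^{(0)}$. Theorem~\ref{thm:sharp} will show that the condition in (b) cannot be weakened for any signal or model class.

\begin{proof}[Proof of the relaxation gap theorem]
Let $\bV$ solve \eqref{relax}. By optimality and information consistency,
\[
0\;\le\;\rel_{\z}(\bV)\;\le\;\rel_{\z}(\bU)\;\le\;\err(\bU^T\z)\;=\;0 .
\]
So $\bU$ solves \eqref{relax} too, which is (a), and the columns of $\bU$ and $\bV$ lie in $K_{\z}$. If $\dim K_{\z}=r$, they form two orthonormal bases of $K_{\z}$. Then $\bV=\bU\mb{R}$ with $\mb{R}\in\orth(r)$, and $\err(\bV^T\z)=\err(\bU^T\z)=0$ by orthogonal agnosticity.
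\end{proof}

The two criteria enter at the same points as in \cite{RW13}. What has gone is the part between them: the diagonalization, the characterization of all minimizers of a trace, and the completion of frames to orthogonal matrices on which a block group acts.

The condition in (b) is also needed by the original proof. Lemma~1 of \cite{RW13} assumes $\lambda_r<\lambda_{r+1}$ for the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\bC_{\z}$. As \eqref{H1} forces $\lambda_r=0$, this is the condition $\dim K_{\z}=r$. There it is inferred from \eqref{H2}. But \eqref{H2} limits the features that predict themselves, whereas $K_{\z}$ contains all features that are predicted by the whole input.

\subsection{Predicting a delayed component} \label{sec:example}
We show that \eqref{H1} and \eqref{H2} alone do not give the conclusion of (b). Use the linear model with $p=1$ and $\Omega_t=\{0,\dots,11\}$. For all integers $t$ put
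\[
s(t):=(-1)^t,\qquad
u_j(t):=\begin{cases}\phantom{-}\sqrt6 & \text{if } t\equiv j \pmod{12},\\ -\sqrt6 & \text{if } t\equiv j+6 \pmod{12},\\ \phantom{-}0&\text{otherwise.}\end{cases}
\]
The signals $s,u_0,\dots,u_4$ have mean zero and are orthonormal, and $u_j(t-1)=u_{j+1}(t)$. For $0<c\le1$ define
\[
\z:=\begin{pmatrix}u_1\\ cs+\sqrt{1-c^2}\,u_3\\ u_0\end{pmatrix},
\qquad\text{so that}\qquad
\hist_{\z}=\begin{pmatrix}u_2\\ -cs+\sqrt{1-c^2}\,u_4\\ u_1\end{pmatrix}.
\]
Both signals are sphered. The fitted matrix and the residual covariance are therefore
\[
\mb{W}=\av{\z\hist_{\z}^T}=\begin{pmatrix}0&0&1\\0&-c^2&0\\0&0&0\end{pmatrix},
\qquad
\bC_{\z}=\mb{I}-\mb{W}\mb{W}^T=\diag(0,\,1-c^4,\,1).
\]
In the same way, a frame with $k$ columns has $\err(\bV^T\z)=k-\norm{\bV^T\mb{W}\bV}_F^2$. In particular,
\[
\err(z_1)=1,\qquad \err(z_2)=1-c^4,\qquad \err\big((z_1,z_2)^T\big)=2-c^4 .
\]

Let $c=1$ and $r=1$. Then $z_2$ satisfies \eqref{H1}. By \eqref{IC}, a larger frame of zero error would be a basis of $K_{\z}=\R^2\times\{0\}$, and by \eqref{OA} every such frame has error $1$. So \eqref{H2} holds. Nevertheless $\bV=(1,0,0)^T$ solves \eqref{relax} and has error $1$, the largest possible for a single feature.

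For $c=1$ this is a tie between a good and a bad solution. For $c<1$ the only solutions of \eqref{relax} are $\pm(1,0,0)^T$. Their error remains $1$, while the optimal value of \eqref{pfa} tends to $0$ as $c\to1$. Thus the extension to features of low error, which \cite{RW13} asserts by continuity, also needs a further hypothesis, however ties are broken. Appendix~\ref{sec:low} proves such an extension for the linear model.

\subsection{Removing one dimension at a time} \label{sec:stepwise}
Hypothesis \eqref{H2} does serve its intended purpose if the predictor is refitted after each discarded dimension.

\begin{definition}[Stepwise solution]
Put $\bQ_n:=\mb{I}$. For $d=n,\dots,r+1$, let $\bV_d$ be any $d\times(d-1)$ frame that minimizes $\rel_{\y}$ for $\y=\bQ_d^T\z$, and put $\bQ_{d-1}:=\bQ_d\bV_d$. We call the $n\times r$ frame $\bQ_r$ a \textbf{stepwise solution}.
\end{definition}

\begin{thm}\label{thm:step}
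Let $\mathcal{G}$ be orthogonal agnostic and information consistent, and assume \eqref{H1} and \eqref{H2}. Then every stepwise solution satisfies $\im\bQ_r=\im\bU$ and $\err(\bQ_r^T\z)=0$.
\end{thm}
\begin{proof}
We show $\im\bU\subseteq\im\bQ_d$ for $d=n,\dots,r$. This is clear for $d=n$. Suppose it holds for some $d>r$. Write $\bU=\bQ_d\bU'$ with a frame $\bU'$, and put $\y=\bQ_d^T\z$. Since $\bU'^T\y=\bU^T\z$ has zero error, \eqref{IC} gives $\im\bU'\subseteq K_{\y}$.

Let $\mb{w}$ be a unit vector orthogonal to $\im\bV_d$. Because $\rel_{\y}(\bV_d)=\tr\bC_{\y}-\mb{w}^T\bC_{\y}\mb{w}$ is minimal, $\mb{w}$ is an eigenvector for the largest eigenvalue of $\bC_{\y}$. This eigenvalue is positive, as $\tr\bC_{\y}=\err(\y)>0$ by \eqref{H2}. Hence $\mb{w}\perp K_{\y}$. It follows that $\im\bU'\subseteq\im\bV_d$, and so $\im\bU\subseteq\im\bQ_{d-1}$.

For $d=r$ the two spaces have equal dimension and thus coincide. Now \eqref{OA} gives $\err(\bQ_r^T\z)=0$.
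\end{proof}

As a consequence, part (b) of Theorem~\ref{thm:gap} covers every case in which its conclusion is true.

\begin{thm}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:step}, if $\dim K_{\z}\ne r$, then some solution $\bV$ of \eqref{relax} has $\err(\bV^T\z)>0$.
\end{thm}
\begin{proof}
Fix a stepwise solution $\bQ_r$. Theorem~\ref{thm:step} applies to every $n\times r$ frame of zero error, so all these frames have the same span $\im\bQ_r=\im\bU$. By \eqref{IC} this span lies in $K_{\z}$, and by assumption it is not all of $K_{\z}$. Replace one column of $\bU$ by a unit vector in $K_{\z}$ orthogonal to $\im\bU$. The new frame has relaxed error $0$, so it solves \eqref{relax}. It has a different span, so its error is positive.
\end{proof}

\section{Future Work}
The results above settle the case of zero error. For positive error, the bounds in appendix~\ref{sec:low} are limited to the linear model, and the one for stepwise solutions grows exponentially with $n-r$. We do not know whether this growth can actually occur. It also remains to compare stepwise extraction on real data with the iterated prediction that \cite{RW13} proposes against overfitting.

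\appendix
\section{Appendix}
\subsection{Notation overview}
\begin{tabular}{p{2.2cm}p{8.8cm}}
$\av{\cdot}$ & average over the training phase $\Omega_t$\\
$n,\ r,\ p$ & input dimension, number of features, length of the history\\
$\mb{e}_{\y},\ \bC_{\y}$ & residual of the predictor fitted to $\y$, and $\av{\mb{e}_{\y}\mb{e}_{\y}^T}$\\
$\err(\bV^T\y)$ & error of the features $\bV^T\y$ when predicted from their own past\\
$\rel_{\y}(\bV)$ & their error under the predictor fitted to all of $\y$\\
$K_{\y}$ & space of directions with vanishing residual\\
$\orth(d)$ & orthogonal $d\times d$ matrices\\
$\norm{\cdot},\ \norm{\cdot}_F$ & Euclidean or operator norm, and Frobenius norm
\end{tabular}

\subsection{Extracting features of low error} \label{sec:low}
This section supplies the extension to low error and is not needed for the theorems above. It uses a perturbation argument of the kind introduced in \cite{DK70}. Related bounds for the pruning of Koopman subspaces appear in \cite{SC26}.

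Consider the linear model and $r<n$. Let $\bU$ be any $n\times r$ frame, put $\varepsilon:=\err(\bU^T\z)$, and let $\mb{B}_1,\dots,\mb{B}_p$ be coefficients fitted to $\bU^T\z$. Choose $\kappa\ge0$ such that $\av{(\mb{a}^T\z(t-i))^2}\le\kappa^2\norm{\mb{a}}^2$ for all $\mb{a}$ and $1\le i\le p$, and put $\beta:=1+\kappa\sum_i\norm{\mb{B}_i}$.

\begin{prop}
If the $(r+1)$-th smallest eigenvalue $\lambda_{r+1}$ of $\bC_{\z}$ is positive, then every solution $\bV$ of \eqref{relax} satisfies
\[
\err(\bV^T\z)\le\big(1+\beta/\sqrt{\lambda_{r+1}}\big)^2\,\varepsilon .
\]
If $\gamma>0$ and $\err(\bQ^T\z)\ge\gamma d$ for all frames $\bQ$ with $d>r$ columns, then every stepwise solution satisfies
\[
\err(\bQ_r^T\z)\le\big(1+\beta/\sqrt{\gamma}\big)^{2(n-r)}\,\varepsilon .
\]
\end{prop}
\begin{proof}
For an $n\times d$ frame $\bQ$ put
\[
\y:=\bQ^T\z,\quad \mb{N}:=\bQ^T\bU,\quad \mb{D}:=\bU-\bQ\mb{N},\quad \varphi(\bQ):=\sqrt\varepsilon+\beta\norm{\mb{D}}_F .
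\]
Then $\varphi(\mb{I})=\sqrt\varepsilon$. We bound the growth of $\varphi$ in one application of the relaxation, and then bound the final error by $\varphi$.

Since $\mb{N}^T\y=\bU^T\z-\mb{D}^T\z$, we have
\[
\mb{N}^T\y(t)-\sum_i\mb{B}_i\mb{N}^T\y(t-i)
=\mb{e}_{\bU^T\z}(t)-\mb{D}^T\z(t)+\sum_i\mb{B}_i\mb{D}^T\z(t-i).
\]
The right side has root mean square at most $\varphi(\bQ)$. The left side is the residual of a linear prediction of $\mb{N}^T\y$ from $\hist_{\y}$, and the smallest such residual is $\mb{N}^T\mb{e}_{\y}$. Thus $\tr(\mb{N}^T\bC_{\y}\mb{N})\le\varphi(\bQ)^2$.

Let $\bV$ minimize $\rel_{\y}$ among $d\times k$ frames, $k<d$, and suppose that the $(k+1)$-th smallest eigenvalue $\mu$ of $\bC_{\y}$ is positive. By Ky Fan's principle with its case of equality (see \cite{OW92}), $\im\bV$ is spanned by eigenvectors for the $k$ smallest eigenvalues. So $\bC_{\y}-\mu(\mb{I}-\bV\bV^T)$ is positive semidefinite, and $\norm{(\mb{I}-\bV\bV^T)\mb{N}}_F\le\varphi(\bQ)/\sqrt\mu$. Passing from $\bQ$ to $\bQ\bV$ adds $\bQ(\mb{I}-\bV\bV^T)\mb{N}$ to $\mb{D}$. Therefore
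\begin{equation}\label{growth}
\varphi(\bQ\bV)\le\big(1+\beta/\sqrt\mu\big)\,\varphi(\bQ).
\end{equation}

Now let $d=r$ and put $\mb{D}':=\bQ-\bU\mb{N}^T$. Then $\norm{\mb{D}'}_F^2=r-\norm{\mb{N}}_F^2=\norm{\mb{D}}_F^2$ and $\norm{\mb{N}}\le1$. The identity
\[
\y(t)-\sum_i\mb{N}\mb{B}_i\mb{N}^T\y(t-i)
=\mb{N}\mb{e}_{\bU^T\z}(t)+\mb{D}'^T\z(t)+\sum_i\mb{N}\mb{B}_i\mb{D}^T\z(t-i)
\]
shows that $\err(\bQ^T\z)\le\varphi(\bQ)^2$.

The first claim follows by applying \eqref{growth} once, with $\bQ=\mb{I}$ and $k=r$. The second follows by applying it $n-r$ times with $k=d-1$, where $\mu\ge\tr(\bC_{\y})/d\ge\gamma$.
\end{proof}

\end{document}
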